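# PROPER EFFICIENCY WITH A PRESCRIBED BOUND AND THE COMPLEXITY OF LINEAR VECTOR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Geoffrion calls an efficient point proper when some number $M$ bounds its gain-to-loss ratios, and shows that in concave problems such points are found by maximizing weighted sums. We ask what becomes of this reduction when $M$ is named in advance. For $p$ linear criteria on a rational polytope, the exact problem has three ranges.

- If $M\ge p-1$, one linear program suffices, as is known.
- If $1\le M<p-1$, deciding whether a point with bound $M$ exists is NP-complete, for every fixed $p\ge3$ and every fixed such $M$.
- If $M<1$, the problem is polynomially equivalent to solving switching-control stochastic games with discount factor $M$. It is solvable in polynomial time when either $p$ or $M$ is fixed.

For fixed $p\ge3$, the least attainable bound can be approximated in polynomial time within the factor $p-1$, and within no smaller factor unless P = NP. We also find the exact threshold of tractability for locating a second solution when $M\ge1$.

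## I. INTRODUCTION

Let $f=(f_1,\dots,f_p)$, $p\ge2$, be continuous criteria to be maximized over a nonempty compact set $X\subseteq R^n$. We call $f(x)$ the *outcome* of $x$. Geoffrion [6] calls an efficient point properly efficient if there is an $M>0$ such that every available gain in one criterion is at most $M$ times the accompanying loss in some other. For concave problems he proves that these points are exactly the solutions of

$$(P_\lambda)\qquad \text{MAX }\ \lambda\cdot f(x)\quad\text{subject to } x\in X$$

with strictly positive weights. He concludes that computing them is a matter of parametric programming.

The definition asks only that $M$ exist. But a decision maker who objects to passing up an unbounded ratio of gain to loss will presumably object to passing up a very large one. In a linear problem, moreover, every efficient point is proper, so only the size of $M$ distinguishes among them. This paper asks how hard it is to find a point that satisfies the definition with a given $M$, or with the least possible $M$.

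### THE LEAST BOUND

For a vector $D$, write $\max D$ and $\min D$ for its extreme components. All norms are maximum norms.

**Definition:** For $M>0$, a point $x^o\in X$ is *$M$-proper* if

$$\max D+M\min D\le0\qquad\text{for all } D=f(x)-f(x^o),\ x\in X. \tag{1}$$

The infimum of such $M$ is $\mu(x^o)\in[0,\infty]$, and $\mu^*=\inf_X\mu$.

Inequality (1) is automatic when no criterion gains. Otherwise it says that some criterion loses, and that the largest gain is at most $M$ times the largest loss. So (1) is Geoffrion's definition with the constant $M$, efficiency included, and it holds exactly when $\mu(x^o)\le M$.

Equal weights need not minimize $\mu$. For $f(x)=(2x,2x,-3x)$ on $[0,1]$ they select $x=1$, where $\mu=3/2$, although $\mu(0)=2/3$.

### CHARACTERIZATION

The proof of Theorem 2 of [6] attaches one system of inequalities to each criterion. We assemble these $p$ systems into a map $T:R^p\to R^p$,

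$$T_i(y)=\max_{x\in X}\Big[f_i(x)+M\min_{1\le j\le p}\big(f_j(x)-y_j\big)\Big].$$

> **Theorem 1.** (i) A point $x^o\in X$ is $M$-proper if and only if $f(x^o)$ is a fixed point of $T$.
>
> (ii) $\|T(y)-T(y')\|\le M\|y-y'\|$. Hence for $M<1$ the map $T$ has a unique fixed point $y^*$, and the $M$-proper points are the feasible points, if any, with outcome $y^*$.
>
> (iii) Conversely, let $U$ be any contraction of $R^p$ with modulus $M<1$ and fixed point $\bar y$. If $\bar y\in f(X)\subseteq\{y:y\leqq U(y)\}$, then the points with outcome $\bar y$ are $M$-proper.

Proof: For $y=f(x^o)$ we have $T_i(y)-y_i=\max_{x}(D_i+M\min D)$. This is nonnegative, as $x=x^o$ shows, and it vanishes for all $i$ exactly when (1) holds. Part (ii) follows from the formula for $T$ and Banach's theorem.

For (iii), let $D=f(x)-\bar y\ne0$. Then $D\leqq U(f(x))-U(\bar y)$, so $\max D\le M\|D\|<\|D\|$. Therefore $\|D\|=-\min D$, and (1) follows. ∎

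Let $\Lambda=\{\lambda\geqq0:\sum_i\lambda_i=1\}$. The next theorem is Geoffrion's characterization with the constants retained.

> **Theorem 2.** Let $X$ be convex and the $f_i$ concave, and put $\delta=1/(M+1)$.
>
> (i) A point $x^o\in X$ is $M$-proper if and only if, for each $i$, it is optimal in $(P_{\lambda^i})$ for some $\lambda^i\in\Lambda$ with $\lambda^i_i\ge\delta$.
>
> (ii) If $M\ge1$, every $M$-proper point is optimal in $(P_\lambda)$ for some $\lambda\in\Lambda$ whose components are all at least $\delta/(p-1)$.

Proof: Let $\varphi(\lambda)$ be the optimal value of $(P_\lambda)$, let $e_i$ be the $i$th unit vector, and let $y=f(x^o)$. By the minimax theorem,

$$T_i(y)-y_i=\min_{\pi\in\Lambda}\big[\varphi(e_i+M\pi)-(e_i+M\pi)\cdot f(x^o)\big].$$

The bracket is nonnegative, and is zero exactly when $x^o$ is optimal for the weights $e_i+M\pi$. The vectors $\delta(e_i+M\pi)$ fill out $\{\lambda\in\Lambda:\lambda_i\ge\delta\}$. This proves (i).

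For (ii), take any $\omega\in\Lambda$ and choose $i$ with $\omega_i=\max\omega$. Since $1-\delta\ge\delta$,

$$\lambda^i\cdot\omega\ \ge\ \delta\max\omega+(1-\delta)\min\omega\ \ge\ \frac{\delta}{p-1}\big[(p-1)\max\omega+\min\omega\big]\ \ge\ \frac{\delta}{p-1}.$$

By the minimax theorem for the matrix $(\lambda^i_j)$, some convex combination of the $\lambda^i$ has all components at least $\delta/(p-1)$. The point $x^o$ is optimal for every such combination. ∎

A prescribed bound thus requires one point to be optimal for $p$ possibly different weight vectors. The next section determines the cost of finding such a point.

## II. THEORY

From now on the problem is *linear*: $X=\{x:g_k(x)\ge0,\ k=1,\dots,m\}$ is nonempty and bounded, and all $f_i$ and $g_k$ are affine. All given numbers are rational, and $L$ is the binary length of the input, including $M$. We consider five problems.

**Problem 1** - Given $x^o\in X$, compute $\mu(x^o)$.

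**Problem 2** - Given $M$, find an $M$-proper point or report that there is none.

**Problem 3** - Find $x\in X$ with $\mu(x)=\mu^*$. A point with $\mu(x)\le\alpha\mu^*$ solves this problem *within the factor* $\alpha$.

**Problem 4** - Given $M'\ge M$ and an $M$-proper point $x^o$, either find an $M'$-proper point with outcome different from $f(x^o)$, or report correctly that every $M$-proper point has outcome $f(x^o)$.

**Problem 5** - Compute the value vector of a discounted switching-control stochastic game.

With $M'=M$, Problem 4 is the first step in listing all $M$-proper outcomes. A larger $M'$ relaxes the task.

In Problem 5, a zero-sum stochastic game has finitely many states $s$ and a discount factor $\gamma\in(0,1)$. In state $s$ the maximizer picks a row $a$ and the minimizer a column $b$ of a finite matrix. The payoff is $R^s_{ab}$, and the next state has distribution $\pi^s_{ab}$. By Shapley's theorem [11], the value vector is the fixed point of the contraction

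$$U_s(V)=\operatorname{val}\big[R^s_{ab}+\gamma\,\pi^s_{ab}\cdot V\big]_{a,b},$$

which has modulus $\gamma$. Here val denotes the value of a matrix game. The game has *switching control* [5] if in each state $\pi^s_{ab}$ depends only on $a$ or only on $b$. Turn-based games are a special case.

The following assumption is used only where it is named. Its status is described in Sec. III.

> **Assumption S:** The value vector of a finite discounted zero-sum stochastic game can be approximated within $2^{-\ell}$ in time polynomial in $\ell$ and the binary length of the game, discount factor included.

> **Theorem (Comprehensive).** For linear problems the following hold.
>
> **(a)** Problem 1 is solvable in polynomial time.
>
> **(b)** Problem 2 with $M<1$ and Problem 5 reduce to each other in polynomial time, with $\gamma=M$. Problem 2 with $M<1$ is solvable in time polynomial in $L$ and $1/(1-M)$. It is solvable in time polynomial in $L$ if $p$ is fixed, or if Assumption S holds.
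>
> **(c)** For every fixed $p\ge3$ and fixed $M$ with $1\le M<p-1$, deciding whether an $M$-proper point exists is NP-complete. It is NP-hard even to distinguish $\mu^*\le1$ from $\mu^*=p-1$.
>
> **(d)** For $M\ge p-1$, every maximizer of $\sum_i f_i$ solves Problem 2.
>
> **(e)** Let $M\ge1$. Problem 4 is solvable in polynomial time when
> $$M'+1\ge(p-1)(M+1).$$
> It is NP-hard for every fixed $p\ge3$ and fixed $M'\ge M$ violating this inequality.

Appendix A proves the theorem and the three corollaries below.

By (d), $\mu^*$ never exceeds $p-1$. Part (c) therefore says that the guarantee furnished by equal weights cannot be improved at all in polynomial time, unless P = NP, even when a point with bound 1 is known to exist. Yet for fixed $p$, a point with any bound strictly below 1 can be found in polynomial time whenever there is one.

> **COR 1** - If $p$ is fixed, or if Assumption S holds, Problem 3 can be solved in polynomial time within the factor $p-1$, and exactly whenever $\mu^*<1$. For fixed $p\ge3$, solving it within any constant factor $\alpha<p-1$ is NP-hard.
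>
> **COR 2** - For $p=2$, Problems 1 through 4 are solvable in polynomial time.
>
> **COR 3** - Fix $p\ge3$ and $M\ge1$. For each $\nu\ge1$ there is a linear problem of length polynomial in $\nu$ with exactly $2^\nu$ $M$-proper outcomes. For problems having finitely many $M$-proper outcomes, counting them is #P-hard, and they cannot be listed in time polynomial in the input and output unless P = NP.

Appendix B examines what changes when (1) need hold only up to a tolerance.

## III. DISCUSSION

Prescribing $M$ removes two familiar properties of linear vector maximization. The efficient outcomes form a connected set [9], and for fixed $p$ the extreme ones can be listed in output-polynomial time [2]. By Cor. 3, the $M$-proper outcomes can lack the first property, and they lack the second unless P = NP. This happens already with three criteria, and no matter how large $M$ is.

### COMPARISON WITH EARLIER WORK

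The closest earlier work is that of Shukla and his coauthors. In [13] the least bound is used to rank efficient points and to define "proper knees." The associated union of cones is described in [3]. Solutions with a preset bound are characterized by systems of inequalities and by multipliers in [14] and [7]. Theorem 2(i) is a restatement of that kind of characterization, and (d) is known (see [7, Theorem 4.2]). The authors of [7] point out the interest of the least $M$ for which a solution exists. We have not seen the complexity of these tasks determined, or $M$ identified with a discount factor. Parts (b), (c) and (e) are the contribution of this paper.

Some devices are borrowed. Placing 0–1 vectors on a parabola by means of geometric weights and linearized products follows Matsui [8]. Nested bisection for maximum-norm fixed points is due to Shellman and Sikorski [12]. The cones in (1), with $M=1$, also occur in the fixed point search of Chen, Li and Yannakakis [4].

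The equivalence in (b) should not be read as evidence of intractability. A quasipolynomial algorithm for maximum-norm contractions has recently been announced [15]. The preprint [1] announces polynomial-time approximation of the values of limit-average stochastic games. That result would give Assumption S, since a discounted game becomes a limit-average game when play is restarted with probability $1-\gamma$ at each step. We have not verified it, and so carry it as an assumption. Without it we do not prove a polynomial bound for the case in which $p$ is unbounded and $1-M>0$ is superpolynomially small.

### CONCLUSION

For linear problems, and unless P = NP, Geoffrion's reduction to weighted sums gives the best guarantees available in polynomial time once $M\ge1$. It loses a factor $p-1$ in $\mu$ when a first solution is sought, and a factor $p-1$ in $\mu+1$ when a second is sought, and neither loss can be reduced. For $M<1$ there is at most one admissible outcome, and it is given by the value of a stochastic game.

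## Appendix A

## PROOF OF THE COMPREHENSIVE THEOREM

Call a rational object *short* if its length is bounded by a fixed polynomial in the length of the data. We use these standard facts [10].

- Linear programs are solvable in polynomial time.
- Vertices of polyhedra and solutions of nonsingular linear systems are short.
- A rational number of length at most $\ell$ can be recovered in polynomial time, by continued fractions, from an approximation within $2^{-2\ell-2}$.
- (Hoffman's bound; see [10, Theorem 10.5].) Put $g_0\equiv0$. One can compute in polynomial time a number $H$ such that every $x\in R^n$ lies within distance $H\max_{0\le k\le m}(-g_k(x))$ of $X$.

**A. Parts (a) and (d), and membership in NP.** By Theorem 2(i),

$$\frac1{1+\mu(x^o)}=\min_i\ \max\{\lambda_i:\lambda\in\Lambda,\ x^o\text{ is optimal in }(P_\lambda)\},$$

where an empty maximum is 0. Now $x^o$ is optimal in $(P_\lambda)$ exactly when some $u\geqq0$ satisfies $\nabla[\lambda\cdot f+u\cdot g]=0$ and $u\cdot g(x^o)=0$. These conditions are linear in $(\lambda,u)$, so $p$ linear programs determine $\mu(x^o)$. This proves (a). Taking every $\lambda^i=(1/p,\dots,1/p)$ in Theorem 2(i) proves (d).

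Each vertex of the smallest face of $X$ containing $x^o$ is optimal in every $(P_\lambda)$ in which $x^o$ is optimal. Hence $\mu^*$ is attained at a vertex, and it is short by (a). A vertex also serves as a certificate that an $M$-proper point exists, so that question is in NP.

**B. The algorithms in (b).** Let $M<1$. By Theorem 1 it suffices to compute $y^*$ and then solve $f(x)=y^*$, $x\in X$.

The number $T_i(y)$ is the value of the linear program

$$\text{MAX } f_i(x)+M\tau\quad\text{subject to } x\in X,\quad \tau\le f_j(x)-y_j\ \ (j=1,\dots,p).$$

Here $y$ enters only the right-hand side. By duality, $T_i$ is the minimum of finitely many functions $\beta-M\pi\cdot y$, where $\pi\in\Lambda$ and $(\beta,\pi)$ is short and independent of $y$.

Fix $k$ and rational values of $y_{k+1},\dots,y_p$. By contraction, the equations

$$y_i=T_i(y),\qquad i=1,\dots,k, \tag{2}$$

have a unique solution $(y_1,\dots,y_k)$. Choosing the minimizing affine function for each $i$ shows that it solves a linear system with matrix $I+M\Pi$, where $\Pi$ is nonnegative with row sums at most 1. This matrix is nonsingular. So the solution is short in terms of $L$ and the fixed coordinates. In particular $y^*$ is short, and it is enough to approximate it to polynomially many binary places.

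Iterate $T$ from 0, rounding each iterate to within $\kappa$. After $t$ steps the error is at most $M^t\|y^*\|+\kappa/(1-M)$. With a suitable short $\kappa$, this gives $y^*$ in time polynomial in $L$ and $1/(1-M)$.

For fixed $p$ we solve (2) by induction on $k$, the case $k=0$ being empty. Let $\eta(t)$ solve the first $k-1$ equations when $y_k=t$. Then

$$\|\eta(t)-\eta(t')\|\le M\max\{\|\eta(t)-\eta(t')\|,\ |t-t'|\},$$

so $\|\eta(t)-\eta(t')\|\le|t-t'|$. It follows that $t-T_k(\eta(t),t,y_{k+1},\dots,y_p)$ is strictly increasing in $t$. Its zero is the required short number $y_k$. Bisection and continued fractions find it with polynomially many calls to level $k-1$, each on data of polynomial length, and one further call gives $\eta(y_k)$. There are only $p$ levels, so the total time is polynomial.

**C. The equivalence in (b).** *Problem 5 reduces to Problem 2.* We may assume that the game has at least two states. Put $\sigma_s=1$ if the transitions from $s$ depend only on the column, and $\sigma_s=-1$ otherwise. The variables are a vector $V$ with $\|V\|\le\max|R^s_{ab}|/(1-\gamma)$, and one probability vector $\alpha^s$ for each state. The remaining constraints are

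$$V_s\le\sum_a\alpha^s_aR^s_{ab}+\gamma\,\pi^s_b\cdot V\quad\text{for all } b,\qquad\text{if }\sigma_s=1,$$

$$V_s\ge\sum_b\alpha^s_bR^s_{ab}+\gamma\,\pi^s_a\cdot V\quad\text{for all } a,\qquad\text{if }\sigma_s=-1.$$

The criteria are $f_s=\sigma_sV_s$.

A suitable $\alpha^s$ exists exactly when $\sigma_sV_s\le\sigma_sU_s(V)$. Write $\sigma$ for the diagonal matrix of the $\sigma_s$. Then every outcome satisfies $y\leqq\sigma U(\sigma y)$. The map $y\mapsto\sigma U(\sigma y)$ is a contraction with modulus $\gamma$. Its fixed point is $\sigma V^*$, where $V^*$ is the value vector, and this is an outcome because $V^*$ satisfies the norm bound. By Theorem 1(ii) and (iii), $\gamma$-proper points exist and all have $V=V^*$.

*Problem 2 reduces to Problem 5.* Choose a simplex $\Sigma\supseteq X$ with short vertices $x^0,\dots,x^n$. The bracket in the definition of $T_i(y)$ is Lipschitz in $x$, with a short constant $C$ independent of $y$. Put $K=CH$. The penalty $K\min_{0\le k\le m}g_k(x)$ vanishes on $X$. By Hoffman's bound, it offsets any advantage from leaving $X$. Hence

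$$T_i(y)=\max_{x\in\Sigma}\ \min_{j,k}\big[f_i(x)+Mf_j(x)+Kg_k(x)-My_j\big]=\operatorname{val}\big[R^i_{a,(j,k)}-My_j\big],$$

where $R^i_{a,(j,k)}=f_i(x^a)+Mf_j(x^a)+Kg_k(x^a)$. The second equality holds because the functions are affine and the points of $\Sigma$ are the mixtures of its vertices.

Form a game with discount factor $M$ and $2p$ states $i^+,i^-$. In state $i^+$ the payoff matrix is $R^i$, and column $(j,k)$ leads to $j^-$. In state $i^-$ the payoff matrix is $-(R^i)^{\mathsf T}$, and row $(j,k)$ leads to $j^+$. This game has switching control and polynomial length. Since $\operatorname{val}(-A^{\mathsf T})=-\operatorname{val}A$, the vector with $V_{i^+}=y_i^*$ and $V_{i^-}=-y_i^*$ satisfies Shapley's equations. It is therefore the value vector.

Under Assumption S we can approximate this short vector and then recover it exactly in polynomial time. This completes (b).

**D. A polytope attached to a Boolean formula.** Take a formula in conjunctive normal form with $\nu$ variables and nonempty clauses. Let $N$ be $\nu$ plus the number of clauses. For $\xi\in[0,1]^\nu$, give each literal its value $\xi_l$ or $1-\xi_l$. For a clause $c$, let $\rho_c(\xi)$ be one minus the largest value of a literal in $c$. Put $a_l=9^{-l}$ and $d_l=\min(\xi_l,1-\xi_l)$, and define

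$$\rho(\xi)=\sum_l d_l+\sum_c\rho_c(\xi),\qquad v(\xi)=\sum_l a_l\xi_l,$$

$$Q(\xi)=\sum_l a_l^2\xi_l+2\sum_{l<h}a_la_h\max(0,\xi_l+\xi_h-1).$$

The function $\rho$ is concave, nonnegative and $N$-Lipschitz. It vanishes exactly at the satisfying 0–1 assignments. The function $Q$ is convex, is less than 1, and equals $v^2$ at 0–1 vectors. Also $0\le v<1/8$.

Put $a=a_\nu$ and $\varepsilon=a^3/(8N)$. Since $\sum_{h>l}a_h\le a_l/8$, the values of $v$ at distinct 0–1 vectors differ by at least $7a/8$.

> **Lemma.** Let $\xi^o$ be a satisfying assignment and $v^o=v(\xi^o)$. For all $\xi\in[0,1]^\nu$,
> $$2\varepsilon\rho(\xi)\le Q(\xi)-2v^ov(\xi)+(v^o)^2.$$

Proof: We have $\xi_l(1-\xi_l)\ge d_l/2$ and

$$\xi_l\xi_h-\max(0,\xi_l+\xi_h-1)=\min\{\xi_l\xi_h,\ (1-\xi_l)(1-\xi_h)\}\le d_l.$$

With $d=\max_l d_l$, it follows that

$$Q-v^2\ \ge\ \sum_l d_l\Big(\frac{a_l^2}{2}-2a_l\sum_{h>l}a_h\Big)\ \ge\ \frac{a^2d}{4}.$$

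The right side in the Lemma is $\Phi=(Q-v^2)+(v-v^o)^2$. Since $\rho(\xi)\le N\|\xi-\xi^o\|$, it suffices to show that $\Phi\ge(a^3/4)\|\xi-\xi^o\|$. Note that $\|\xi-\xi^o\|\le1$, and let $\xi'$ be obtained by rounding each coordinate of $\xi$ to a nearest integer.

- If $d\ge a$, then $\Phi\ge a^3/4$.
- If $\xi'=\xi^o$, then $\Phi\ge a^2d/4=(a^2/4)\|\xi-\xi^o\|$.
- If $d<a$ and $\xi'\ne\xi^o$, then $|v(\xi)-v(\xi')|\le a/8$. So $|v(\xi)-v^o|\ge3a/4$, and $\Phi\ge9a^2/16\ge a^3/4$. ∎

Let $Z$ be the set of $z=(\xi,q,w)$, with $w\in R^p$, such that

$$\xi\in[0,1]^\nu,\qquad Q(\xi)\le q\le1,\qquad w\geqq0,\qquad r:=\sum_iw_i\le\varepsilon\rho(\xi).$$

Introduce one auxiliary variable in $[0,1]$ bounding each maximum in $Q$ from above, and one bounding each term of $\rho$ from below. This exhibits $Z$ as the projection of a nonempty polytope of polynomial length. Our criteria will not involve the auxiliary variables, so we work with $Z$.

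For each satisfying assignment $\xi^o$, call $z^o=(\xi^o,(v^o)^2,0)$ a *satisfying point*. For any $z\in Z$ put $t=v(\xi)-v^o$. The Lemma gives

$$2r-q+(v^o)^2\le-2v^ot. \tag{3}$$

**E. Part (c).** On $Z$ take the criteria

$$f_1=v-w_1,\qquad f_2=-v-w_2,\qquad f_3=2r-q-w_3,\qquad f_i=-w_i\quad(i\ge4).$$

Let $z^o$ be a satisfying point and $D=f(z)-f(z^o)$. Using (3),

$$D_1\le t,\qquad D_2\le-t,\qquad D_3\le-2v^ot,\qquad D_i\le0\quad(i\ge4).$$

Thus $\max D\le|t|$ and $\min D\le-|t|$. Hence $\mu(z^o)\le1$.

Now let $z$ be any point of $Z$ that is not a satisfying point. If it is inefficient, then $\mu(z)=\infty$. If it is efficient, then $q=Q(\xi)$ and $r=\varepsilon\rho(\xi)$, since otherwise lowering $q$ or raising $w_3$ would increase $f_3$ and leave the other criteria unchanged. If $r$ were 0, $z$ would be a satisfying point. So $w_i>0$ for some $i$.

Set this $w_i$ to zero and divide its amount equally among the other $p-1$ components of $w$. Then $r$ is unchanged, $f_i$ gains $w_i$, and every other criterion loses $w_i/(p-1)$. Hence $\mu(z)\ge p-1$.

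Together with (d), this shows that $\mu^*\le1$ if the formula is satisfiable and $\mu^*=p-1$ if it is not. Membership in NP was shown in A, so (c) is proved.

**F. Part (e).** *The algorithm.* Put $\delta'=1/[(p-1)(M+1)]\le1/p$. The set $\Lambda'=\{\lambda\in\Lambda:\text{all }\lambda_i\ge\delta'\}$ is a simplex with at most $p$ vertices. For each vertex $\lambda$, maximize and minimize each $f_j$ over the optimal face of $(P_\lambda)$.

If this reveals an outcome other than $f(x^o)$, the point found is $M'$-proper by Theorem 2(i), because $\delta'\ge1/(M'+1)$. Otherwise $f(x^o)$ is the only optimal outcome at each vertex of $\Lambda'$, and hence at every $\lambda\in\Lambda'$. By Theorem 2(ii) it is then the only $M$-proper outcome.

*Hardness.* Given a formula, adjoin a new variable $\xi_\nu$ as a literal to every clause, and add the clause $(\neg\xi_\nu\vee\xi_l)$ for each old variable $\xi_l$. The new formula is satisfied by $\mathbf 1=(1,\dots,1)$. Its other satisfying assignments correspond one-to-one with those of the given formula. Form $Z$ for the new formula, with the additional constraint $w_2=0$.

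Choose a rational $\theta\in(0,1]$ with

$$(1+\theta)(M'+1)\le(p-1)(M+1), \tag{4}$$

and take the criteria

$$f_2=-v,\qquad f_3=Mv+\theta(2r-q-w_3),\qquad f_i=Mv-\theta w_i\quad(i\ne2,3).$$

For a satisfying point $z^o$ and $D=f(z)-f(z^o)$, inequality (3) gives

$$D_2=-t,\qquad D_3\le(M-2\theta v^o)t,\qquad D_i\le Mt\quad(i\ne2,3), \tag{5}$$

where $0<M-2\theta v^o\le M$. If $t\ge0$, then $\max D\le Mt$ and $\min D\le-t$. If $t<0$, then $\max D=|t|$ and $\min D\le D_1\le-M|t|$. Since $M\ge1$, (1) holds in both cases. So every satisfying point is $M$-proper.

Let $z$ be an efficient point that is not a satisfying point. As in E, $\rho(\xi)>0$ and $w_i>0$ for some $i\ne2$. Let $\lambda\in\Lambda$ be any vector for which $z$ is optimal in $(P_\lambda)$, and put $s=1-\lambda_2$.

Transferring the amount $w_i$ to $w_j$, where $j\ne2$, changes $\lambda\cdot f$ by $\theta w_i(\lambda_i-\lambda_j)$. So $\lambda_i\le\lambda_j$ for all $j\ne2$, and therefore $(p-1)\lambda_i\le s$.

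Next apply (5) with $\xi^o=\mathbf 1$. Here $t<0$, because $\xi\ne\mathbf 1$. The optimality of $z$ gives

$$0\le\lambda\cdot D\le\big[(M+1)s-1-2\theta v^o\lambda_3\big]\,t,$$

whence $(M+1)s\le1+2\theta v^o\lambda_3<1+\theta$. By (4),

$$\lambda_i<\frac{1+\theta}{(p-1)(M+1)}\le\frac1{M'+1}.$$

The index $i$ does not depend on $\lambda$, so by Theorem 2(i) $z$ is not $M'$-proper.

Thus the $M$-proper points and the $M'$-proper points are both exactly the satisfying points. These have distinct values of $f_2$. Starting from the satisfying point with $\xi=\mathbf 1$, an algorithm for Problem 4 returns a point if and only if the given formula is satisfiable. This proves (e).

**G. The corollaries.** Since $\mu^*$ is short, we can write down a short $M_0<1$ such that $\mu^*<1$ implies $\mu^*\le M_0$. Solve Problem 2 for $M_0$ by (b). If a point is returned, it has the same outcome as a minimizer of $\mu$, by Theorem 1(ii), and so is itself a minimizer. Otherwise $\mu^*\ge1$, and the point in (d) has $\mu\le p-1\le(p-1)\mu^*$. A factor $\alpha<p-1$, together with (a), would distinguish the two cases in (c). This proves Cor. 1.

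Corollary 2 follows from (a), (b), (d), (e) and Cor. 1 with $p=2$. For $M<1$, Problem 4 is settled by Theorem 1(ii).

For Cor. 3, use the criteria of F with $M'=M$. The analysis there applies to any formula satisfied by $\mathbf 1$. The formula with no clauses gives exactly $2^\nu$ $M$-proper outcomes. For the modified formula of F, the number of $M$-proper outcomes is one more than the number of satisfying assignments of the given formula, so counting them is #P-hard. Finally, an output-polynomial listing algorithm would decide satisfiability: run it for the time allowed when there is one outcome, and see whether it stops with exactly one. ∎

## Appendix B

## INEXACT SOLUTIONS

Define the *defect* of a point $x^o\in X$ with outcome $y$ by

$$\max_{x\in X}\,(\max D+M\min D)=\max_i\big(T_i(y)-y_i\big).$$

It vanishes exactly at $M$-proper points. Up to the factor $1+M$, it is the uniform tolerance in the approximate solutions of [7, 14]. In this appendix the problems are linear and $f(X)\subseteq[-1,1]^p$.

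### FEW CRITERIA

The reductions in Appendix A use exponentially small gains. For fixed $p$ and $M$ some such feature is unavoidable, unless P = NP.

> **Theorem 3.** Fix $p$, and let $0<\eta\le1$. In time polynomial in $L$ and $(1+M)/\eta$, one can either find a point with defect at most $\eta$ or report correctly that no point is $M$-proper.

Proof: Cover $[-1,1]^p$ by $\lceil2(1+M)/\eta\rceil^p$ cubes of side at most $\eta/(1+M)$. By linear programming, select an outcome in each cube that contains one, and compute its defect. By Theorem 1(ii) the defect is a $(1+M)$-Lipschitz function of the outcome. So a cube containing an $M$-proper outcome yields a point with defect at most $\eta$. ∎

### MANY CRITERIA

When $p$ may grow, the hardness survives a constant tolerance.

> **Theorem 4.** Fix $M\ge1$ and put $J=\lceil2M\rceil+1$. For problems with all coefficients in $\{0,1,-1\}$ and with $p$ part of the input, it is NP-hard to distinguish the case $\mu^*\le1$ from the case in which every feasible point has defect at least $1/(4J)$.

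Proof: Given a formula, take variables $\xi\in[0,1]^\nu$ and, for each clause $c$, a vector $w^c\geqq0$ in $R^J$ with $r_c:=\sum_jw^c_j\le\rho_c(\xi)$. This is one linear inequality for each literal of $c$. The criteria are all the functions $\xi_l$, $-\xi_l$ and $r_c-w^c_j$.

Suppose $\xi^o$ is a satisfying assignment. In moving from $(\xi^o,0)$ to $(\xi,w)$, some criterion loses $\|\xi-\xi^o\|$. None gains more than this, because $\rho_c(\xi)\le\|\xi-\xi^o\|$. So $\mu^*\le1$.

Suppose the formula is unsatisfiable, and let $(\xi,w)$ be feasible. Rounding $\xi$ falsifies some clause $c$, so $\rho_c(\xi)\ge1/2$. Let $w_i^c$ be a largest component of $w^c$, and put

$$\Gamma=\rho_c(\xi)-r_c+w^c_i\ \ge\ \rho_c(\xi)/J\ \ge\ 1/(2J).$$

Set $w^c_i$ to zero and add $\Gamma/(J-1)$ to each other component of $w^c$. The new sum is $\rho_c(\xi)$, so the new point is feasible. The criterion $r_c-w_i^c$ gains $\Gamma$, and no criterion loses more than $\Gamma/(J-1)$. The defect of $(\xi,w)$ is therefore at least $\Gamma\,(1-M/(J-1))\ge1/(4J)$. ∎
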